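# Multi-Cluster Aggregative Games: A Population-Free Rate for Fixed-Step Gradient Tracking and a Lower Bound Exponential in the Number of Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine how fast the hierarchical gradient-tracking algorithm of Chen and Yi can converge in unconstrained, strongly monotone multi-cluster aggregative games whose clusters differ in size. Let $m\ge2$ be the number of clusters, $\kappa\ge5$ the condition number, and $1-\rho$ and $1-\sigma$ the spectral gaps of the agents' and the coordinators' iterations. With the best fixed step size, the asymptotic time constant, in the worst case over games, populations and networks, is
$$\frac{\kappa^m}{1-\rho}+\frac{\kappa^2}{1-\sigma}$$
up to a factor $m^{O(1)}(1+2/\kappa)^m$. Thus one step size serves all populations, but it must be exponentially small in $m$. The first term is a lower bound for every linear time-invariant method driven by the same tracked gradient, whatever its memory. The hard games are quadratic and have geometrically growing populations. For sparse interactions, the length of a longest feedback cycle determines the exponent of $\kappa$ to within one. Time invariance is essential, since a periodic step size gives a time constant polynomial in $m$ and $\kappa$.

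## I. INTRODUCTION

In a multi-cluster aggregative game, the agents of a cluster cooperate, the clusters compete, and every cost depends on other agents only through the mean decision of each cluster. Chen and Yi [1] introduced this model for large energy systems, together with a two-level algorithm. Coordinators estimate the means, while the agents of each cluster track a common gradient that they do not send to their coordinator. The design is meant to let agents and clusters be added freely. We ask how far its convergence guarantee can be improved as the system grows.

### A. Gradient Tracking in Multi-Cluster and Aggregative Games

Gradient tracking converges linearly in aggregative optimization [2] and in general multi-cluster games [3], [4]. For clusters coupled through aggregates, [5] studies best responses with local coordinators, and [1] establishes a linear rate with a fixed step size. More recently, [6] obtained an $O(1/k)$ rate for mirror descent on time-varying graphs, in a model with one global aggregate. These works give sufficient conditions for convergence.

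Limits on the rate are better understood in optimization. Lower bounds for linear distributed methods appear in [7], and exact worst-case rates of gradient tracking in [8]. Gain-margin theory [9] gives lower bounds for linear first-order methods, as explained in [10]. We know of no earlier lower bound in terms of the populations of the clusters.

### B. Motivations

The explicit step-size bound of [1, Proposition 3] contains the product of the two spectral gaps. It also decays like the ratio of the smallest population to the total population. In contrast, the simulations of [1] show almost no effect of adding agents or clusters. This raises two questions. Is there a step size that works for all populations? If so, how does it depend on the number of clusters?

### C. Contributions

All results assume the monotonicity and Lipschitz conditions of [1], with one common Lipschitz constant, and fixed undirected networks.

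1. We prove a linear rate for the algorithm of [1] that is uniform in the populations (Theorem 1). The dependence on the population ratio drops to a square root and then saturates at $(\kappa+2)^{m-2}$. The inverse spectral gaps enter as a sum instead of a product.

2. For $\kappa\ge5$, we construct quadratic games on which every linear time-invariant method driven by the tracked gradient of [1] has time constant at least $\kappa^m/(22(1-\rho))$ (Theorem 2). This covers constant momentum, optimistic updates, preconditioning and uncoordinated step sizes. For each fixed $m$, we thereby determine the optimal worst-case time constant of the algorithm of [1] up to a constant factor (Corollary 1).

3. For a prescribed interaction pattern, we show that the exponent of $\kappa$ lies between $c$ and $c+1$, where $c$ is the length of a longest cycle of a certain type (Corollary 2). The energy model of [1] has no such cycle.

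4. We show that a periodic step size removes the exponential dependence on $m$ (Proposition 3).

Several tools are borrowed. Weighting the players goes back to Rosen [11], the small-gain argument follows [12], and the use of the Schwarz lemma follows [9], [10]. Repeating consensus between gradient steps is a standard device [13]. The choice of weights, the hard games and the resulting rates are our contribution.

Sections II and III describe the games and algorithms. Section IV contains the results and proofs, Section V treats the energy model, and Section VI concludes.

### D. Notation

The Euclidean and spectral norms are written $\|\cdot\|$, and $\Delta w_k\triangleq w_{k+1}-w_k$. For a vector $w^j$ with one block for each of the $n_j$ agents of cluster $j$, the *per-capita norm* is $|w^j|\triangleq\|w^j\|/\sqrt{n_j}$. We write $J^j\triangleq\mathbf 1\mathbf 1^T/n_j$ and omit Kronecker products with $I_q$. The letter $C$ denotes absolute constants.

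## II. GAME FORMULATION

### A. Multi-Cluster Aggregative Games

There are $m\ge2$ clusters. Agent $i$ of cluster $j$ chooses $x_i^j\in\mathbb R^q$. The aggregates are $v^j\triangleq n_j^{-1}\sum_i x_i^j$, and $v(x)\triangleq(v^1,\dots,v^m)$. The agent's cost is $\theta_i^j(x_i^j,z)$ evaluated at $z=v(x)$, and each cluster minimizes the sum of its agents' costs. Define
$$G^j(x^j,z)\triangleq\mathrm{col}\big(\nabla_{z^j}\theta_i^j(x_i^j,z)\big)_i,\qquad F^j(x^j,z)\triangleq\mathrm{col}\big(\nabla_{x_i^j}\theta_i^j(x_i^j,z)\big)_i+J^jG^j(x^j,z).$$
The pseudo-gradient $\Theta$ has blocks $\Theta^j(x)\triangleq F^j(x^j,v(x))$.

**Assumption 1.** Each $\theta_i^j$ is continuously differentiable, and $\theta_i^j(x_i^j,v(x))$ is convex in $x_i^j$.

**Assumption 2.** The map $\Theta$ is $\eta$-strongly monotone and $L$-Lipschitz. If each agent evaluates its gradients at its own argument $z_i^j$, the resulting stacked maps $F(x,\mathbf z)$ and $G(x,\mathbf z)$ are $L$-Lipschitz with respect to $\|x-x'\|+\|\mathbf z-\mathbf z'\|$.

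This is Assumption 3 of [1], with $L$ the largest of its three Lipschitz constants. Put $\kappa\triangleq L/\eta$. The unique Nash equilibrium $x^*$ is the zero of $\Theta$. When the agents of cluster $j$ share one argument, Assumption 2 gives
$$|F^j(x^j,z)-F^j(x'^j,z')|\le L\big(|x^j-x'^j|+\|z-z'\|\big),\tag{1}$$
and the same bound holds for $G^j$.

### B. Interaction Patterns

A *pattern* is a loopless digraph on the clusters in which some arcs are marked *uneven*. Let $\mathcal I_j$ consist of $j$ and all $h$ with $h\to j$. Let $\mathcal U_j$ consist of $j$ and all $h$ for which $h\to j$ is uneven. A game *respects* the pattern if, for every $j$:

- the costs $\theta_i^j$ depend only on blocks $z^h$ with $h\in\mathcal I_j$;
- the map $(I-J^j)G^j$ depends only on blocks $z^h$ with $h\in\mathcal U_j$.

Thus an uneven arc allows $v^h$ to affect the entries of $G^j$ unequally. Let $c$ be the largest length of a simple directed cycle containing an uneven arc, with $c=1$ if there is none. Every game respects the complete pattern with all arcs uneven, for which $c=m$.

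### C. Example of a Chain of Clusters

Take $q=1$, $n_m$ even and $\eta<a\le L/3$. Give half of the agents of cluster $m$ the values $(s_i,a_i)=(1,a)$ and the other half $(s_i,a_i)=(-1,2a)$. For $j<m$ put $b_j\triangleq\min\{L,(a-\eta)\sqrt{n_{j+1}/n_j}\}$. For $t\in[-1,1]$, the game $\mathcal G_t$ has costs
$$\theta_i^j(x,z)=\tfrac a2x^2-b_jxz^{j+1}\quad(j<m),\qquad \theta_i^m(x,z)=\tfrac{a_i}2x^2+s_ix+tLs_iz^mz^1.\tag{2}$$
The last term sums to zero over cluster $m$. It is an internal transfer, so no cluster cost depends on $t$. Define
$$\Lambda\triangleq\frac La\prod_{j<m}\frac{b_j}a.$$

**Lemma 1.** Each $\mathcal G_t$ satisfies Assumptions 1 and 2, and $v^1(x^*)=-\Lambda/(4L)$.

*Proof:* Assumption 1 is immediate. The Jacobian of $\Theta$ is $D-N$, where $D$ is diagonal with entries in $[a,2a]$. The matrix $N$ has at most one nonzero block in each block row and block column, of norm $b_j\sqrt{n_j/n_{j+1}}\le a-\eta$. Hence $\Theta$ is $\eta$-strongly monotone and $3a$-Lipschitz.

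With individual arguments, the entries of $F$ are $ax_i^j-b_j(z_i^j)^{j+1}$ for $j<m$, and $a_ix_i^m+s_i+tLn_m^{-1}\sum_l s_l(z_l^m)^1$ in cluster $m$. The only nonzero entries of $G$ are $tLs_i(z_i^m)^1$. Both maps are affine, with $x$-part of norm at most $2a$ and $\mathbf z$-part of norm at most $L$.

At equilibrium, $x_i^m=-s_i/a_i$. Therefore $v^m=-1/(4a)$ and $v^j=(b_j/a)v^{j+1}$. ∎

We call the chain *saturated* if $\kappa\ge5$, $a=(1+1/m)\eta$ and $n_{j+1}\ge m^2\kappa^2n_j$ for all $j<m$. Then every $b_j$ equals $L$, and
$$\Lambda\ge\kappa^m/e>8.\tag{3}$$

### D. Communication Topology

The coordinators use a weight matrix $W^0=[w^{jh}]$, and cluster $j$ uses $W^j$. As in [1], let $A^h\triangleq W^0-\mathrm{diag}(\xi^{jh}w^{jh})_j$, where $0<\xi^{jh}<w^{jj}/w^{jh}$ whenever $w^{jh}>0$. The matrix $A^h$ is entrywise nonnegative, and so is $(I-A^h)\mathbf 1$.

**Assumption 3.** The matrices $W^0,\dots,W^m$ are symmetric and doubly stochastic, and $W^0$ has positive diagonal. There are $\rho\in[0,1)$ and $\sigma\in(0,1)$ with $\|W^j-J^j\|\le\rho$ and $\|A^h\|\le\sigma$ for all clusters $j,h$.

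## III. ALGORITHMS

Let $\hat v^{j(h)}$ be coordinator $j$'s estimate of $v^h$. Write $\hat v^j\triangleq\mathrm{col}(\hat v^{j(h)})_h$ and $\hat v^{:(h)}\triangleq\mathrm{col}(\hat v^{j(h)})_j$. The *tracked gradient* $g_k$ is defined by
$$\begin{aligned}
g_{i,k}^j&=\nabla_{x_i^j}\theta_i^j(x_{i,k}^j,\hat v_k^j)+y_{i,k}^j,\qquad y_0^j=G^j(x_0^j,\hat v_0^j),\\
y_{k+1}^j&=W^jy_k^j+G^j(x_{k+1}^j,\hat v_{k+1}^j)-G^j(x_k^j,\hat v_k^j).
\end{aligned}\tag{4}$$

**Algorithm 1** ([1]). From arbitrary $x_0$ and $\hat v_0$, run (4) together with
$$x_{k+1}=x_k-\gamma g_k,\qquad \hat v_{k+1}^{:(h)}=A^h\hat v_k^{:(h)}+(I-A^h)\mathbf 1v_k^h.\tag{5}$$

A *tracking-based linear method* replaces (5) by any finite-dimensional system
$$X_{k+1}=\mathcal AX_k+\mathcal Bg_k,\qquad(x_k,\hat v_k)=\mathcal CX_k,\tag{6}$$
for which $X_0=0$ is an allowed initial state. Its constant matrices may depend on the populations, the networks, $\eta$ and $L$. We impose no bound on the dimension of $X_k$ and no locality, so the method may be centralized. Algorithm 1 belongs to this class.

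A method has *time constant at most* $T\ge1$ on a set of games if, for every game in the set and every allowed initial state,
$$\limsup_{k\to\infty}\Big(\|x_k-x^*\|+\sum_j\|\hat v_k^j-v(x^*)\|\Big)^{1/k}\le1-\frac1T.$$
This is an asymptotic notion. The factor multiplying the geometric decay may depend on the populations.

## IV. MAIN RESULTS

### A. Preliminary Results

Assumptions 1–3 hold in this subsection and the next, and the game respects a given pattern. Put $\alpha_{jh}\triangleq\min\{1,\sqrt{n_h/n_j}\}$.

**Lemma 2.** For all $x,x',z$,
$$|F^j(x^j,z)-\Theta^j(x)|\le L\sum_{h\in\mathcal I_j}\alpha_{jh}\|z^h-v^h(x)\|,$$
$$|\Theta^j(x)-\Theta^j(x')|\le L\sum_{h\in\mathcal I_j}\alpha_{jh}|x^h-x'^h|.$$

*Proof:* Pass from $v(x)$ to $z$ one block at a time, changing block $j$ last. By (1), changing block $h$ changes $F^j$ by at most $L\|z^h-v^h\|$ in per-capita norm. For $h\ne j$, this is also the change in $\Theta^j$ caused by translating all decisions of cluster $h$ by $z^h-v^h$. The translation has Euclidean length $\sqrt{n_h}\|z^h-v^h\|$, so the Lipschitz bound on $\Theta$ supplies the factor $\sqrt{n_h/n_j}$. For the second inequality, change one cluster at a time and use the same two bounds. ∎

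For positive weights $\omega_j$, put $\pi_j\triangleq\omega_j^2/n_j$ and
$$\langle x,x'\rangle_\omega\triangleq\sum_j\pi_j(x^j)^Tx'^j,\qquad\|x\|_\omega^2=\sum_j\omega_j^2|x^j|^2.$$
Monotonicity is given for $\omega_j=\sqrt{n_j}$, whereas (1) favors equal weights. The next lemma measures the loss in moving away from the first choice.

**Lemma 3.** Let $\delta=x-x'$ and $p_j=\omega_j|\delta^j|$. Then
$$\langle\Theta(x)-\Theta(x'),\delta\rangle_\omega\ge\eta\|\delta\|_\omega^2-L\sum_j\omega_jp_j\beta_j,\qquad\beta_j^2\triangleq\sum_{h\to j,\ \pi_h<\pi_j}\frac{p_h^2}{\omega_h^2}.$$

*Proof:* For $r>0$ let $\mathcal S_r=\{j:\pi_j>r\}$. Let $x^{(r)}$ agree with $x$ on $\mathcal S_r$ and with $x'$ elsewhere. For $j\in\mathcal S_r$, (1) gives $|\Theta^j(x)-\Theta^j(x^{(r)})|\le L\beta_j$. Applying strong monotonicity to the pair $x^{(r)},x'$ therefore yields
$$\sum_{j\in\mathcal S_r}(\Theta^j(x)-\Theta^j(x'))^T\delta^j\ge\sum_{j\in\mathcal S_r}\big(\eta\|\delta^j\|^2-Ln_j\beta_j|\delta^j|\big).$$
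Integrate over $r\in(0,\infty)$. ∎

Put $\mu\triangleq\eta/(m+1)$. Call the weights *admissible* if $\Theta$ is $\mu$-strongly monotone in $\langle\cdot,\cdot\rangle_\omega$ and
$$\omega_j\alpha_{jh}\le\omega_h\quad\text{for every arc }h\to j.\tag{7}$$
By Lemma 2 and (7), $\Theta$ is then $mL$-Lipschitz in $\|\cdot\|_\omega$.

**Lemma 4.**

(a) If $n_1\le\dots\le n_m$, there are admissible weights $1=\omega_1\le\dots\le\omega_m$ with
$$\omega_2\le3\kappa,\qquad\omega_m/\omega_2\le\min\{\sqrt{n_m/n_2},\ 4(\kappa+2)^{m-2}\}.$$

(b) There are admissible weights with $\omega_j/\omega_h\le(2\sqrt m\,\kappa)^{c-1}$ on every uneven arc $h\to j$.

*Proof:* (a) Let $R=(1+1/m)\kappa+1$ and $\omega_1=1$. Define recursively
$$S_j=(\omega_1^2+\dots+\omega_j^2)^{1/2},\qquad\omega_{j+1}=\min\{\omega_j\sqrt{n_{j+1}/n_j},\ RS_j\}.$$
Then $\omega_j$ is nondecreasing and $\pi_j$ is nonincreasing. This gives (7) and $\omega_m/\omega_2\le\sqrt{n_m/n_2}$. Also $\omega_2\le R\le3\kappa$. Since $S_{j+1}\le(R+1)S_j$,
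$$\omega_m\le S_m\le\sqrt2\,\omega_2(R+1)^{m-2}\le\sqrt2\,e\,\omega_2(\kappa+2)^{m-2}.$$

It remains to prove monotonicity. Split $\{1,\dots,m\}$ into maximal intervals $B_1,B_2,\dots$ on which $\pi_j$ is constant. Let $\bar S_l$ be the value of $S_j$ at the last index of $B_l$, and let $P_l=(\sum_{j\in B_l}p_j^2)^{1/2}$. Because $\pi_j$ drops after $B_l$, the first weight in $B_{l+1}$ equals $R\bar S_l$. Hence $\omega_h\ge R^{l'-l}\bar S_l$ for $h\in B_{l'}$ and $l'>l$. For $j\in B_l$ this gives
$$\beta_j\le\bar S_l^{-1}\sum_{l'>l}R^{l-l'}P_{l'}.$$
Moreover $\sum_{j\in B_l}\omega_jp_j\le\bar S_lP_l$. Therefore
$$\sum_j\omega_jp_j\beta_j\le\sum_{l<l'}R^{l-l'}P_lP_{l'}\le\frac{\|\delta\|_\omega^2}{R-1}.$$
Since $\eta-L/(R-1)=\mu$, Lemma 3 applies.

(b) Let $R=2\sqrt m\,\kappa$. Give each arc $h\to j$ the value $\max\{\sqrt{n_j/n_h},1/R\}$. On uneven arcs, lower the value to $R^{c-1}$ if it is larger.

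The product of the values around any simple cycle is at least one. If no value on the cycle was lowered, the product is at least $\prod\sqrt{n_j/n_h}=1$. Otherwise the cycle has at most $c$ arcs, one of value $R^{c-1}$ and the others of value at least $1/R$.

Let $\omega_j>0$ be the least product along a walk ending at $j$, where the empty walk has product one. Then $\omega_j/\omega_h$ is at most the value of the arc $h\to j$. This gives (7) and the bound on uneven arcs.

If $h\to j$ and $\pi_h<\pi_j$, then $\omega_j/\omega_h>\sqrt{n_j/n_h}$, which forces $\omega_j/\omega_h\le1/R$. Hence $\sum_j\omega_jp_j\beta_j\le\sqrt m\,\|\delta\|_\omega^2/R$. By Lemma 3, $\Theta$ is $\eta/2$-strongly monotone in the weighted inner product. ∎

### B. Convergence Analysis

Fix admissible weights and let $\lambda\triangleq\sqrt{1-\gamma\mu/4}$. For a sequence $w_k$ and a horizon $K$, define
$$[w]\triangleq\Big(\sum_{k=0}^K\lambda^{-2k}\,\mathrm{norm}(w_k)^2\Big)^{1/2}.$$
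The norm is $\|\cdot\|_\omega$ for full profiles, $|\cdot|$ for vectors of one cluster, and Euclidean for aggregates and scalars. We write $U\preceq V$ if $U\le m^CV+C_0$, where $C$ is absolute and $C_0$ does not depend on $K$. By Young's convolution inequality,
$$w_{k+1}=Mw_k+w_k',\quad\|M\|<\lambda\quad\Longrightarrow\quad[w]\preceq\frac{[w']}{\lambda-\|M\|}.\tag{8}$$

**Lemma 5.** Suppose that $x_{k+1}=x_k-\gamma(\Theta(x_k)+d_k)$ and $\gamma\eta\le1/(8m^3\kappa^2)$. Put $\tilde x_k=x_k-x^*$. Then
$$[\tilde x]\preceq[d]/\eta,\qquad[\Delta x]\preceq\gamma\kappa[d],\tag{9}$$
and, for every cluster $h$,
$$[\Delta x^h]\preceq\gamma\Big([d^h]+L\sum_{j\ne h}[\tilde x^j]\Big).\tag{10}$$

*Proof:* Since $\gamma\le\mu/(4m^2L^2)$, expanding the square gives
$$\begin{aligned}\|\tilde x_{k+1}\|_\omega^2&\le(1-\gamma\mu+2\gamma^2m^2L^2)\|\tilde x_k\|_\omega^2+(\gamma/\mu+2\gamma^2)\|d_k\|_\omega^2\\&\le(\lambda^2-\gamma\mu/4)\|\tilde x_k\|_\omega^2+(2\gamma/\mu)\|d_k\|_\omega^2.\end{aligned}$$
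Multiply by $\lambda^{-2k}$ and sum to obtain the first bound in (9). The second follows from $[\Delta x]\le\gamma(mL[\tilde x]+[d])$.

For (10), let $\varphi(x^h)$ be the cost of cluster $h$, divided by $n_h$, with the other clusters fixed at equilibrium. In the per-capita inner product, $\varphi$ is $\eta$-strongly convex and $L$-smooth. Writing $\nabla\varphi_k$ for its gradient at $x_k^h$, we have
$$\Delta x_k^h=-\gamma(\nabla\varphi_k+d_k'),\qquad|d_k'|\le|d_k^h|+L\sum_{j\ne h}|\tilde x_k^j|.$$
Put $V_k=\varphi(x_k^h)-\min\varphi$. The inequalities $\gamma L\le1$ and $|\nabla\varphi_k|^2\ge2\eta V_k$ imply
$$V_{k+1}\le V_k-\tfrac\gamma2|\nabla\varphi_k|^2+\tfrac\gamma2|d_k'|^2\le\lambda^2V_k-\tfrac\gamma4|\nabla\varphi_k|^2+\tfrac\gamma2|d_k'|^2.$$
Summing as before gives $[\nabla\varphi]\preceq[d']$, and (10) follows. ∎

Multiplying the recursion in (4) by $J^j$ shows that $J^jy_k^j=J^jG^j(x_k^j,\hat v_k^j)$ for all $k$. Thus Algorithm 1 has the form assumed in Lemma 5, with $d=f+u$ and
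$$f_k^j\triangleq F^j(x_k^j,\hat v_k^j)-\Theta^j(x_k),\qquad u_k^j\triangleq(I-J^j)y_k^j.$$
Let $\varepsilon_k^h\triangleq\hat v_k^{:(h)}-\mathbf 1v_k^h$. Then
$$\begin{aligned}\varepsilon_{k+1}^h&=A^h\varepsilon_k^h-\mathbf 1\Delta v_k^h,\\u_{k+1}^j&=(W^j-J^j)u_k^j+(I-J^j)\big(G^j(x_{k+1}^j,\hat v_{k+1}^j)-G^j(x_k^j,\hat v_k^j)\big).\end{aligned}\tag{11}$$

**Lemma 6.** If $\gamma\eta\le\min\{1-\rho,1-\sigma\}$, then Algorithm 1 satisfies
$$[\varepsilon^h]\preceq\frac{[\Delta x^h]}{1-\sigma},\qquad[f]\preceq\frac{L[\Delta x]}{1-\sigma},\qquad[u^j]\preceq\frac L{1-\rho}\sum_{h\in\mathcal U_j}[\Delta x^h].$$

*Proof:* We have $1-\lambda\le\frac12\min\{1-\rho,1-\sigma\}$. The first bound follows from (8) and (11). Lemma 2 and (7) give $\omega_j|f_k^j|\le L\sum_h\omega_h\|\varepsilon_k^h\|$, which proves the second.

For the third, put $A=A^h$ and $\mathbf b=(I-A)\mathbf 1$. Then $\Delta\hat v_{k+1}^{:(h)}=A\Delta\hat v_k^{:(h)}+\mathbf b\Delta v_k^h$. Both $A$ and $\mathbf b$ are nonnegative. By Young's inequality, the gain from $[\Delta v^h]$ to $[\Delta\hat v^{j(h)}]$ is at most
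$$\sum_{l\ge0}\lambda^{-l-1}(A^l\mathbf b)_j=1+(1-\lambda)\big((\lambda I-A)^{-1}\mathbf 1\big)_j\le1+\sqrt m.$$
Hence $[\Delta\hat v^{j(h)}]\preceq[\Delta x^h]$. By (1), the input to the second recursion in (11) has norm at most $L(|\Delta x_k^j|+\sum_{h\in\mathcal U_j}\|\Delta\hat v_k^{j(h)}\|)$. Apply (8). ∎

**Theorem 1.** Suppose that Assumptions 1–3 hold. Define $\tau$ in either of the following ways:

(a) $\tau=\min\{\sqrt{n_m/n_2},\ (\kappa+2)^{m-2}\}$, with the clusters ordered so that $n_1\le\dots\le n_m$;

(b) $\tau=(2\sqrt m\,\kappa)^{c-1}$, if the game respects a pattern with parameter $c$.

Let
$$T_0\triangleq\kappa^2\Big(\frac\tau{1-\rho}+\frac1{1-\sigma}\Big).$$
There is an absolute constant $C$ such that Algorithm 1 has time constant at most $8(m+1)/(\gamma\eta)$ whenever $0<\gamma\eta\le m^{-C}/T_0$.

*Proof:* For large $C$, the hypotheses of Lemmas 5 and 6 hold. Use the corresponding weights from Lemma 4. We claim that
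$$\omega_j[\Delta x^h]\preceq\gamma\kappa\tau[d]\quad\text{for all }j\text{ and all }h\in\mathcal U_j.\tag{12}$$
In case (b), and in case (a) with $h\ge2$, we have $\omega_j\le4\tau\omega_h$. Then (12) follows from (9). In case (a) with $h=1$, (9) and (10) give
$$\omega_j[\Delta x^1]\preceq\gamma\omega_m\Big(\frac{[d]}{\omega_1}+\frac{L[\tilde x]}{\omega_2}\Big)\preceq\gamma\kappa\frac{\omega_m}{\omega_2}[d],$$
because $\omega_2\le3\kappa\omega_1$. This proves (12).

Lemma 6, (9) and (12) now give
$$[d]\le[f]+[u]\preceq\gamma\eta T_0[d].$$
For large $C$, the total coefficient of $[d]$ on the right is at most $1/2$. Hence $[d]$ is bounded independently of $K$, and so are $[\tilde x]$ and every $[\varepsilon^h]$. The errors are therefore $O(\lambda^k)$, and $\lambda\le1-\gamma\mu/8$. ∎

**Remark 1.** The proof uses none of the estimates of [1]. If each coordinator is allowed to average its agents' gradients, then $u_k=0$, and the same proof works with $T_0=\kappa^2/(1-\sigma)$.

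### C. Lower Bounds

In the chain (2), a displacement of $v^m$ is multiplied by $b_j/a$ at each step toward cluster 1. Strong monotonicity permits this amplification because each cluster is much smaller than the one it follows. The pseudo-gradient contains no path back from cluster 1 to cluster $m$. The transient of the tracker creates one.

**Theorem 2.** Let $W^m=\rho I+(1-\rho)J^m$, and suppose that $\Lambda>8$. If a tracking-based linear method has time constant at most $T$ on $\{\mathcal G_t:|t|\le1\}$, then
$$T\ge\frac\Lambda{8(1-\rho)}.$$
In particular, a saturated chain forces $T\ge\kappa^m/(22(1-\rho))$.

*Proof:* Start from $X_0=0$ and put $o_k\triangleq\hat v_k^{m(1)}$. In $\mathcal G_t$, the trackers of the clusters $j<m$ vanish. With $s=\mathrm{col}(s_i)$, we have $G^m=tLo_ks$ and $W^ms=\rho s$. Thus $y_k^m=\psi_ks$, where
$$\psi_{k+1}=\rho\psi_k+tL\Delta o_k,\qquad\psi_0=tLo_0.$$
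Consequently $g_k=QX_k+(1+\psi_k)\bar s$. Here $\bar s$ is $s$ extended by zeros, and the matrix $Q$ does not depend on $t$.

Let $H(\zeta)$ be the transfer function from $w$ to $o$ of the system $X_{k+1}=(\mathcal A+\mathcal BQ)X_k+\mathcal B\bar sw_k$. It is rational, strictly proper and independent of $t$. Write $O_t(\zeta)=\sum_ko_k\zeta^{-k}$. The transform of $\psi$ is $tL\frac{\zeta-1}{\zeta-\rho}O_t$. Substituting $w_k=1+\psi_k$ gives
$$\frac{\zeta-1}\zeta O_t(\zeta)=\frac{H(\zeta)}{1-t\ell(\zeta)},\qquad\ell(\zeta)\triangleq L\frac{\zeta-1}{\zeta-\rho}H(\zeta).\tag{13}$$

Put $r=1-1/T$. By the assumed rate and Lemma 1, the left side of (13) is analytic for $|\zeta|>r$ and equals $-\Lambda/(4L)$ at $\zeta=1$. Taking $t=0$ shows that $H$ has these two properties. Let $r'=\max\{r,\rho\}$. Then $\ell$ is analytic on the disc $|\zeta-1|<1-r'$, and
$$\ell(1)=0,\qquad|\ell'(1)|=\frac\Lambda{4(1-\rho)}.$$

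Suppose that $\ell(\zeta_0)$ is real with $|\ell(\zeta_0)|\ge1$ at some point of this disc. Then $H(\zeta_0)\ne0$, so the choice $t=1/\ell(\zeta_0)$ gives (13) a pole at $\zeta_0$. This is impossible. Hence $\ell$ maps the disc into
$$\Omega=\mathbb C\setminus\big((-\infty,-1]\cup[1,\infty)\big).$$
The map $w\mapsto2w/(1+w^2)$ takes the unit disc conformally onto $\Omega$, fixes zero, and has derivative 2 there. The Schwarz lemma gives
$$\frac\Lambda{4(1-\rho)}\le\frac2{1-r'}.$$
Since $\Lambda>8$, we cannot have $r'=\rho$. Thus $r'=r$, which proves the first claim. The second follows from (3) and $8e<22$. ∎

For the next two propositions, take $W^0=(1-\sigma)I+\sigma\mathbf 1\mathbf 1^T/m$ and $\xi^{jh}w^{jh}=1-\sigma$. These choices satisfy Assumption 3. Coordinators that start from a common estimate then keep a common estimate, which obeys
$$\hat v_{k+1}=\sigma\hat v_k+(1-\sigma)v_k.\tag{14}$$
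The first proposition shows that a larger step size causes divergence on one fixed game.

**Proposition 1.** Consider a saturated chain with $W^m$ as in Theorem 2, and suppose that $\kappa^m(1-\sigma)\ge202m$. For every $\gamma$ with
$$\gamma\eta\ge202m(1-\rho)\kappa^{-m},$$
the decisions of Algorithm 1 on $\mathcal G_{-1}$, started from zero, are unbounded.

*Proof:* Put $\nu=(\zeta-1)/\gamma$. The transfer function from $w$ to $v^m$ is $-a/(2(a+\nu)(2a+\nu))$. Each cluster $j<m$ contributes the factor $b_j/(a+\nu)$, and each of the $m$ aggregates passes once through (14). Hence
$$\ell(\zeta)=-\frac\Lambda4\,\frac{\zeta-1}{\zeta-\rho}\Big(1+\frac\nu a\Big)^{-m}\Big(1+\frac\nu{2a}\Big)^{-1}\Big(\frac{1-\sigma}{\zeta-\sigma}\Big)^m.$$
Let $\delta=74(1-\rho)/\Lambda$. The hypotheses and (3) imply $\delta\le\min\{1-\rho,(1-\sigma)/m,\gamma a/m\}$. Therefore
$$-\ell(1+\delta)\ge\frac\Lambda4\cdot\frac{37}\Lambda\cdot\frac1e\cdot\frac45\cdot\frac1e>1.$$
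Since $\ell(1)=0$, we have $\ell(\zeta_0)=-1$ for some $\zeta_0>1$. For $t=-1$ this is a pole of (13), so $o_k$ is unbounded. By (14), $x_k$ is unbounded too. ∎

**Proposition 2.** Let $\kappa\ge2$. There is a game satisfying Assumptions 1 and 2 on which, for every $\gamma>0$, any time constant $T$ of Algorithm 1 satisfies $T\ge\kappa^2/(8(1-\sigma))$.

*Proof:* Take $q=1$, one agent per cluster, and $b=L/2$. Let
$$\theta^1=\tfrac\eta2(z^1)^2+bz^1z^2,\qquad\theta^2=\tfrac\eta2(z^2)^2-bz^1z^2,$$
and give every other agent the cost $\eta x^2/2$. The assumptions hold because $\sqrt{\eta^2+b^2}\le L$.

For $w=v^1+\mathrm iv^2$ and its common estimate $\hat w$, Algorithm 1 reads $w_{k+1}=w_k-\gamma(\eta-\mathrm ib)\hat w_k$, together with (14). The eigenvalues of this system are $1-\nu$, where
$$\nu^2-(1-\sigma)\nu+\gamma(1-\sigma)(\eta-\mathrm ib)=0.$$
Write the roots as $\alpha_1+\mathrm i\beta$ and $\alpha_2-\mathrm i\beta$. Then $\alpha_1+\alpha_2=1-\sigma$, and the assumed rate requires $\alpha_1,\alpha_2\ge1/T$. The product of the roots gives
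$$\alpha_1\alpha_2+\beta^2=\gamma(1-\sigma)\eta,\qquad|\beta|\,|\alpha_1-\alpha_2|=\gamma(1-\sigma)b.$$
The second identity gives $|\beta|\ge\gamma b$. The first then gives $\gamma\eta\le4(1-\sigma)/\kappa^2$. Since $\max_l\alpha_l\ge(1-\sigma)/2$, it also gives $1/T\le\min_l\alpha_l\le2\gamma\eta$. ∎

Let $T^*$ be the infimum over $\gamma$ of the worst-case time constant of Algorithm 1. The worst case is taken over all populations, games and networks that satisfy Assumptions 1–3 with the given $m,\eta,L,\rho,\sigma$. Theorem 1(a), Theorem 2 and Proposition 2 give the following.

**Corollary 1.** For $m\ge2$ and $\kappa\ge5$,
$$\frac1{30}\Big(\frac{\kappa^m}{1-\rho}+\frac{\kappa^2}{1-\sigma}\Big)\le T^*\le m^C\Big(1+\frac2\kappa\Big)^m\Big(\frac{\kappa^m}{1-\rho}+\frac{\kappa^2}{1-\sigma}\Big).$$

The lower bound remains valid if $\gamma$ may depend on the populations and networks. For $\kappa\ge m$, the two sides differ by a factor polynomial in $m$.

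**Remark 2.** A saturated chain needs very large populations, but Theorem 2 also applies before saturation. For $\kappa\ge6$ and $a=2\eta$,
$$\Lambda=2^{-m}\kappa\prod_{j<m}\min\{\kappa,\sqrt{n_{j+1}/n_j}\}.$$
If $n_2\ge\kappa^2n_1$ and $1\le n_{j+1}/n_j\le\kappa^2$ for $j\ge2$, this equals $2^{-m}\kappa^2\sqrt{n_m/n_2}$. Whenever it exceeds 8, the square-root term of Theorem 1(a) is therefore sharp up to a factor depending only on $m$.

**Corollary 2.** Fix a pattern with $c\ge2$, and let $\kappa\ge5$. Over the games that respect it, with arbitrary populations and networks satisfying Assumption 3, every tracking-based linear method has worst-case time constant at least $\kappa^c/(22(1-\rho))$. Algorithm 1 achieves
$$m^C\kappa^2\Big(\frac{(2\sqrt m\,\kappa)^{c-1}}{1-\rho}+\frac1{1-\sigma}\Big).$$

*Proof:* The upper bound is Theorem 1(b). For the lower bound, take a cycle of length $c$ through an uneven arc. Label it $c\to c-1\to\dots\to1\to c$, with $1\to c$ uneven. Place on it a saturated chain with $c$ clusters, and give all other agents the cost $\eta x^2/2$. This game respects the pattern, and the proof of Theorem 2 is unchanged. ∎

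### D. A Periodic Step Size

The lower bound comes from the transient of the tracker, so letting the transient decay removes it. This contrasts with centralized quadratic minimization, where periodic schedules do not improve the optimal rate [10].

**Proposition 3.** Suppose that Assumptions 1–3 hold. Put $\varsigma=\max\{\rho,\sigma\}$ and
$$N=1+\Big\lceil\frac2{1-\varsigma}\ln\frac{(\kappa+2)^m}{1-\varsigma}\Big\rceil.$$
Run Algorithm 1 with step size $\gamma=m^{-C}/(\eta\kappa^2)$ when $N$ divides $k$, and with step size zero otherwise. For a sufficiently large absolute constant $C$, its time constant is at most $8(m+1)m^C\kappa^2N$.

*Proof:* Write $|w|_\bullet=(\sum_j|w^j|^2)^{1/2}$ and $\varepsilon=\mathrm{col}(\varepsilon^h)_h$. From (1), (11) and $\Delta\hat v^{:(h)}=(A^h-I)\varepsilon^h$,
$$\|\varepsilon_{k+1}\|\le\varsigma\|\varepsilon_k\|+\sqrt m\,|\Delta x_k|_\bullet,\qquad|u_{k+1}|_\bullet\le\varsigma|u_k|_\bullet+2L\|\varepsilon_k\|+L|\Delta x_k|_\bullet.$$
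Thus $E_k\triangleq|u_k|_\bullet+4L\|\varepsilon_k\|/(1-\varsigma)$ satisfies $|d_k|_\bullet\le E_k$ and
$$E_{k+1}\le\frac{1+\varsigma}2E_k+\frac{5\sqrt m\,L}{1-\varsigma}|\Delta x_k|_\bullet.\tag{15}$$
Let $\chi=((1+\varsigma)/2)^{N-1}$, so that $\chi\le(1-\varsigma)(\kappa+2)^{-m}$. When $N$ divides $k$, (15) gives
$$E_{k+N}\le\chi\Big(E_k+\frac{5\sqrt m\,L}{1-\varsigma}|\Delta x_k|_\bullet\Big).$$

Use the weights of Lemma 4(a), for which $1=\omega_1$ and $\omega_m\le12(\kappa+2)^{m-1}$. Apply the norm $[\cdot]$ to the sequences sampled at multiples of $N$. Since $\chi\le1/9$ and $\lambda\ge1/2$, Young's inequality and (9) give
$$[d]\le\omega_m[E]\preceq\frac{\omega_m\chi L}{1-\varsigma}[\Delta x]\preceq\gamma\eta\kappa^2[d].$$
For large $C$, the sampled errors therefore decay like $\lambda^{k/N}$. By (15), so do the errors between samples. Finally, $\lambda^{1/N}\le1-\gamma\mu/(8N)$. ∎

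## V. APPLICATION TO THE ENERGY INTERNET

In the energy model of [1], hub $i$ of region $j$ has a private production cost and earns the revenue $p^j(z)^Tx_i^j$, where the price $p^j$ is affine. The gradient $\nabla_{z^j}\theta_i^j$ is then independent of $z$. No arc needs to be marked uneven, so $c=1$. Under Assumptions 1–3, Theorem 1(b) gives a fixed step size with time constant at most
$$m^C\kappa^2\Big(\frac1{1-\rho}+\frac1{1-\sigma}\Big)$$
for all populations. This is consistent with the insensitivity to size reported in the simulations of [1].

The guarantee depends on how costs are divided within a region. The games $\mathcal G_0$ and $\mathcal G_{-1}$ have identical regional costs and the same equilibrium. They differ only by a budget-balanced transfer inside the largest region. The first has no uneven arc and admits a step size that is inverse-polynomial in $m$ and $\kappa$. Under the hypotheses of Proposition 1, the second diverges for every step size above $202m(1-\rho)/(\eta\kappa^m)$.

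## VI. CONCLUSION

For a fixed number $m$ of clusters and $\kappa\ge5$, the optimal worst-case time constant of fixed-step hierarchical gradient tracking has order $\kappa^m/(1-\rho)+\kappa^2/(1-\sigma)$. No linear time-invariant processing of the tracked gradient improves the first term. The lower bound does not cover nonlinear or time-varying methods, or methods with a different tracker. Indeed, periodic step sizes avoid it, and so does gradient averaging by the coordinators. For a general interaction pattern, we have determined the exponent only to within one.
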